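\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{\textbf{Convergence of Dynamic String-Averaging Projection Methods under Nonsummable Perturbations: An Exact Criterion in Hilbert Space}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study dynamic string-averaging projection (DSAP) methods for the convex feasibility problem in Hilbert space. Censor and Zaslavski proved that, for boundedly regular sets, these methods converge in norm at a uniform rate and that convergence survives summable perturbations. We extend their convergence theorem, including the uniform rate, to nonsummable perturbations. Let $1<p<2$, and let a nonincreasing function $\psi(k)$ bound the $p$-variation of the partial sums of the perturbations from step $k$ on. In infinite dimensions, convergence is guaranteed if and only if
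\[
\sum_{k\geq2}\frac{\psi(k)^{2p/(p+1)}}{k(\log k)^{2/(p+1)}}<\infty .
\]
We also show that an unperturbed DSAP sequence makes only $O(\sqrt{\log(1/\delta)})$ displacements of a given size, where $\delta$ is the corresponding value of the modulus of regularity, and that this order is optimal.
\end{abstract}

\textbf{2020 Mathematics Subject Classification (MSC)}: 47J26, 65K10, 90C25

\section{Introduction}

Let $C_{1},C_{2},\dots,C_{m}$ be closed convex subsets of a real Hilbert space $H$ such that
\begin{equation}
C:=\cap_{i=1}^{m}C_{i}\neq\emptyset .
\end{equation}
The \textit{convex feasibility problem} asks for a point of $C$. String-averaging projection methods, introduced in \cite{ceh01}, look for one by projecting successively along several strings of sets and averaging the end-points. Censor and Zaslavski \cite{cz13} let the strings and weights change at every step, obtaining the \textit{dynamic string-averaging projection} (DSAP) \textit{methods}. Their main theorem \cite[Theorem 7]{cz13} states that, for boundedly regular sets, the iterates converge in norm to a point of $C$ and lie within $\varepsilon$ of the limit after an explicit number of steps. Using \cite{brz08}, they deduced that convergence persists under summable perturbations \cite[Theorem 12]{cz13}.

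Later work widened the classes of operators and controls. Reich and Zalas \cite{rz16} treated modular procedures with intermittent controls. Bargetz, Reich and Zalas \cite{brz18} obtained linear rates and studied their behavior under perturbations, and Barshad and Censor \cite{bc26} admitted infinitely many operators. These convergence theorems require the perturbations to be summable in norm, as in \cite{bdhk07,comb01}. For errors that are only small, or only tend to zero, the conclusions concern approximate solutions or the distance to $C$; see \cite{rz14,z16}. For random errors there is a stochastic quasi-Fej\'er theory \cite{cp15}, in which the exceptional null set depends on the problem.

Here we extend the main theorem of \cite{cz13} to deterministic nonsummable perturbations, with no further assumption on the sets. Summability says that the partial sums of the perturbations have finite $1$-variation. We measure them instead by their $p$-variation, $1<p<2$, which takes cancellation into account. Suppose that the $p$-variation from step $k$ on is at most $\psi(k)$, where $\psi$ is nonincreasing. We prove convergence, at a uniform rate, whenever
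\begin{equation}
\sum_{k=2}^{\infty}\frac{\psi(k)^{2p/(p+1)}}{k(\log k)^{2/(p+1)}}<\infty. \label{eq:series}
\end{equation}
For every $\psi$ that violates (\ref{eq:series}), we show that even weak convergence can fail, already for alternating projections between a hyperplane and a compact convex set. Thus finite $p$-variation alone is insufficient for every $p>1$, and decay of order $(\log k)^{-a}$ suffices exactly when $a>(p-1)/(2p)$.

The analysis also adds to the unperturbed theorem. The bound of \cite{cz13} allows the iterates to keep moving by more than $\varepsilon$ for a time of order $\delta^{-2}$, where $\delta$ comes from bounded regularity. We show that the number of such displacements is only $O(\sqrt{\log(1/\delta)})$, and that this order is attained.

Several tools come from earlier work. The point-removal argument in Lemma \ref{lem:block} is Young's \cite{young}. Rough forcing terms have been studied in continuous time for evolution inequalities \cite{savare} and for sweeping processes \cite{cmr}. Our counterexample builds on Hundal's idea \cite{hundal} of lifting a curve slightly above a hyperplane, and it uses a Gaussian curve, as Bauschke and Tung \cite{bt26} do. Those examples are unperturbed, are not boundedly regular, and converge weakly. The new ingredients here are the displacement count of Lemma \ref{lem:count} and a construction that turns small perturbations into a persistent motion along $C$.

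Section \ref{sect:method} describes the method and the perturbations. Section \ref{sect:conv} contains the convergence analysis. In Section \ref{sect:res} we prove that (\ref{eq:series}) is necessary and sufficient for perturbation resilience, give examples, and comment on superiorization.

\section{The dynamic string-averaging method and the variation of its perturbations\label{sect:method}}

Let $P_{i}$ be the metric projection onto $C_{i}$, let $B(x,r)$ be the closed ball with center $x$ and radius $r$, and put
\begin{equation}
\rho(x):=\max_{1\leq i\leq m}d(x,C_{i}).
\end{equation}
Recall that $P_{i}$ is nonexpansive and that $P_{i}x$ is the unique point of $C_{i}$ satisfying $\langle x-P_{i}x,z-P_{i}x\rangle\leq0$ for all $z\in C_{i}$.

An \textit{index vector} of \textit{length} $q$ is a vector $t=(t_{1},\dots,t_{q})$ with entries in $\{1,\dots,m\}$. Its \textit{string operator} is $P[t]:=P_{t_{q}}\cdots P_{t_{1}}$. At step $k$ we are given a finite set $\Omega_{k}$ of index vectors and positive weights $w_{k}(t)$, $t\in\Omega_{k}$, whose sum is one. They define the nonexpansive operator
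\begin{equation}
T_{k}:=\sum_{t\in\Omega_{k}}w_{k}(t)P[t].
\end{equation}
We fix $\Delta\in(0,1]$ and natural numbers $\bar{q}$ and $\nu$, and assume the following throughout.

\begin{condition}
\label{cond:control}All index vectors have length at most $\bar{q}$. For each $k\geq0$ and each $i\in\{1,\dots,m\}$ there are $l\in\{k,\dots,k+\nu-1\}$ and $t\in\Omega_{l}$ such that $i$ occurs in $t$ and $w_{l}(t)\geq\Delta$.
\end{condition}

The controls of \cite{cz13} satisfy this with $\nu=1$, and the intermittent controls of \cite{brz18} satisfy it as well. For norm convergence we use, as in \cite{cz13}, bounded regularity \cite[Definition 5.1]{bb96}.

\begin{condition}
\label{cond:reg}For all $\varepsilon>0$ and $M>0$ there is a $\delta>0$ such that $x\in B(0,M)$ and $\rho(x)\leq\delta$ imply $d(x,C)\leq\varepsilon$.
\end{condition}

This holds if one of the sets is compact, because every sequence along which $\rho$ tends to zero then has a subsequence converging to a point of $C$.

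\begin{algorithm}
\label{alg}\textbf{The DSAP method with perturbations $e=\{e^{k}\}_{k=0}^{\infty}$}

\textbf{Initialization}: choose any $x^{0}\in H$.

\textbf{Iterative step}: given $x^{k}$, put
\begin{equation}
x^{k+1}=T_{k}x^{k}+e^{k}. \label{eq:alg}
\end{equation}
\end{algorithm}

For integers $0\leq a\leq b$, or $b=\infty$, the \textit{$p$-variation} of the partial sums of $e$ is
\begin{equation}
V_{p}(e;a,b):=\sup\Big(\sum_{i=0}^{n-1}\Big\Vert\sum_{k=r_{i}}^{r_{i+1}-1}e^{k}\Big\Vert^{p}\Big)^{1/p},
\end{equation}
where the supremum is over all finite sequences of integers $a\leq r_{0}<\dots<r_{n}\leq b$. In particular, $V_{1}(e;0,\infty)=\sum_{k}\Vert e^{k}\Vert$. From now on $1<p<2$, and
\begin{equation}
\gamma:=\frac{p-1}{2p},\qquad\beta:=\frac{2p}{p+1}\in(1,2).
\end{equation}

Let $\psi:\{0,1,2,\dots\}\rightarrow[0,\infty)$ be nonincreasing. Put $n_{0}:=0$ and $n_{j}:=2^{2^{j}}$ for $j\geq1$, and define
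\begin{equation}
\theta_{j}:=2^{j\gamma}\psi(n_{j}),\qquad\Theta_{k}:=\Big(\sum_{j:\,n_{j+1}>k}\theta_{j}^{\beta}\Big)^{1/\beta}.
\end{equation}
For $j\geq1$, the sum of $k^{-1}(\log k)^{-2/(p+1)}$ over $n_{j}\leq k<n_{j+1}$ is comparable to $2^{j\gamma\beta}$. Since $\psi$ is monotone, it follows that
\begin{equation}
(\ref{eq:series})\text{ holds if and only if }\sum_{j}\theta_{j}^{\beta}<\infty. \label{eq:equiv}
\end{equation}
In that case $\Theta_{k}\rightarrow0$ and $\psi(k)\rightarrow0$.

We write $A\lesssim B$ if $A\leq KB$ with a constant $K$ that depends only on $p,\bar{q},\Delta$ and $\nu$. Intervals of iteration indices have integer end-points. They are \textit{nonoverlapping} if any two share at most an end-point. The \textit{displacement} over $[r,s]$ is $\Vert x^{s}-x^{r}\Vert$.

\section{Convergence analysis\label{sect:conv}}

Our main convergence result reads as follows.

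\begin{theorem}
\label{thm:main}There is a constant $K_{\ast}=K_{\ast}(p,\bar{q},\Delta,\nu)$ for which the following is true. Assume that:

(i) $e=f+g$, where $\sum_{k}\Vert g^{k}\Vert<\infty$ and $V_{p}(f;k,\infty)\leq\psi(k)$ for all $k$, and $\psi$ satisfies (\ref{eq:series}). Put
\begin{equation}
\tau_{k}:=K_{\ast}\Theta_{k}+\sum_{l\geq k}\Vert g^{l}\Vert.
\end{equation}

(ii) $M_{0},M>0$ satisfy $B(0,M_{0})\cap C\neq\emptyset$ and $\Vert x^{0}\Vert\leq M$. Put $R_{0}:=M+M_{0}+2\tau_{0}$.

(iii) $\varepsilon,\delta>0$ are such that $x\in B(0,M_{0}+R_{0})$ and $\rho(x)\leq\delta$ imply $d(x,C)\leq\varepsilon/4$.

(iv) The integers $k_{1}\geq0$ and $N\geq1$ satisfy
\begin{equation}
\tau_{k_{1}}\leq\frac{\varepsilon}{4}\quad\text{and}\quad\Big(\frac{2\bar{q}\nu}{\Delta N}\Big)^{1/2}R_{0}+(\nu-1)\psi(k_{1})\leq\delta.
\end{equation}

If Condition \ref{cond:reg} holds, then the sequence generated by Algorithm \ref{alg} converges in norm to a point $x^{\ast}\in C$, and
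\begin{equation}
\Vert x^{k}-x^{\ast}\Vert\leq\varepsilon\text{ for all }k\geq k_{0}:=k_{1}+\nu N.
\end{equation}
Without Condition \ref{cond:reg}, Assumption (i) alone implies weak convergence to a point of $C$.
\end{theorem}

For $f=g=0$, $\psi=0$ and $\nu=1$, this is \cite[Theorem 7]{cz13} with any integer $k_{0}\geq2\bar{q}(M+M_{0})^{2}/(\Delta\delta^{2})$. The proof rests on four lemmas. Each uses (\ref{eq:alg}) only on the interval under consideration, so they also apply to sequences started at a later index.

For $t=(t_{1},\dots,t_{q})$ and $x\in H$, let $x_{0}:=x$ and $x_{i}:=P_{t_{i}}x_{i-1}$, and put
\begin{equation}
\phi[t](x):=\sum_{i=1}^{q}\Vert x_{i}-x_{i-1}\Vert^{2},\qquad\sigma_{k}(x):=\Big(\sum_{t\in\Omega_{k}}w_{k}(t)\phi[t](x)\Big)^{1/2}.
\end{equation}
The first lemma is standard when $z\in C$; see \cite[Lemmas 8 and 9]{cz13} and \cite[Lemma 8]{brz18}. We need it for arbitrary $z$.

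\begin{lemma}
\label{lem:basic}For all $x,z\in H$ we have $\Vert T_{k}x-x\Vert\leq\bar{q}^{1/2}\sigma_{k}(x)$ and
\begin{equation}
\Vert T_{k}x-z\Vert^{2}\leq\Vert x-z\Vert^{2}-\sigma_{k}(x)^{2}+4\bar{q}\rho(x)\rho(z). \label{eq:basic}
\end{equation}
If $i$ occurs in some $t\in\Omega_{k}$ with $w_{k}(t)\geq\Delta$, then $d(x,C_{i})\leq(\bar{q}/\Delta)^{1/2}\sigma_{k}(x)$.
\end{lemma}

\begin{proof}
Along each string, $\sum_{i}\Vert x_{i}-x_{i-1}\Vert\leq(\bar{q}\phi[t](x))^{1/2}$. This gives the last assertion and, after averaging, the first. By the characterization of the projection,
\[
\langle x_{i-1}-x_{i},x_{i}-z\rangle\geq\langle x_{i-1}-x_{i},P_{t_{i}}z-z\rangle\geq-\Vert x_{i}-x_{i-1}\Vert\rho(z).
\]
Hence
\[
\Vert x_{i}-z\Vert^{2}\leq\Vert x_{i-1}-z\Vert^{2}-\Vert x_{i}-x_{i-1}\Vert^{2}+2\Vert x_{i}-x_{i-1}\Vert\rho(z).
\]
Summing over $i$ and averaging over $t$, we get by convexity
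\[
\Vert T_{k}x-z\Vert^{2}\leq\Vert x-z\Vert^{2}-\sigma_{k}(x)^{2}+2\bar{q}^{1/2}\sigma_{k}(x)\rho(z).
\]
The choice $z=x$ shows that $\sigma_{k}(x)\leq2\bar{q}^{1/2}\rho(x)$, and (\ref{eq:basic}) follows.
\end{proof}

Along a sequence satisfying (\ref{eq:alg}), write $\rho_{k}:=\rho(x^{k})$ and $\sigma_{k}:=\sigma_{k}(x^{k})$. Since $2\langle e^{k},T_{k}x^{k}-x^{k}\rangle\leq\sigma_{k}^{2}/4+4\bar{q}\Vert e^{k}\Vert^{2}$, Lemma \ref{lem:basic} gives, for every $z\in H$,
\begin{equation}
\begin{split}
\Vert x^{k+1}-z\Vert^{2}\leq{}&\Vert x^{k}-z\Vert^{2}-\tfrac{3}{4}\sigma_{k}^{2}+4\bar{q}\rho_{k}\rho(z)\\
&+2\langle e^{k},x^{k}-z\rangle+5\bar{q}\Vert e^{k}\Vert^{2}.
\end{split}
\label{eq:step}
\end{equation}
With $l$ as in Condition \ref{cond:control}, we have $d(x^{k},C_{i})\leq\Vert x^{k}-x^{l}\Vert+d(x^{l},C_{i})$. The same lemma therefore gives
\begin{equation}
\rho_{k}\leq(\bar{q}/\Delta)^{1/2}\sum_{l=k}^{k+\nu-1}\sigma_{l}+\sum_{l=k}^{k+\nu-2}\Vert e^{l}\Vert. \label{eq:window}
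\end{equation}

To control the inner products in (\ref{eq:step}), define
\begin{align}
A(r,s)&:=\sum_{k=r}^{s-1}\langle e^{k},x^{k}-x^{r}\rangle,\\
\Gamma(r,s)&:=\max_{r=r_{0}<\dots<r_{n}=s}\ \sum_{i=0}^{n-1}|A(r_{i},r_{i+1})|,\\
G(r,s)&:=\Gamma(r,s)+\sum_{k=r}^{s-1}(\rho_{k}^{2}+\Vert e^{k}\Vert^{2}).
\end{align}
All three vanish for $r=s$. The function $G$ is nonnegative and superadditive, that is, $G(r,l)+G(l,s)\leq G(r,s)$ for $r\leq l\leq s$.

\begin{lemma}
\label{lem:count}Let $a<b$, $L:=\log(2+b-a)$ and $\varepsilon>0$. If $[a,b]$ contains $n$ nonoverlapping intervals, each with displacement at least $\varepsilon$, then
\begin{equation}
n\lesssim L^{1/2}\Big(\frac{G(a,b)^{1/2}}{\varepsilon}+\frac{G(a,b)}{\varepsilon^{2}}\Big). \label{eq:count}
\end{equation}
\end{lemma}

\begin{proof}
Summing (\ref{eq:step}) with $z=x^{r}$ yields
\begin{equation}
\Vert x^{s}-x^{r}\Vert^{2}\leq4\bar{q}\rho_{r}\sum_{k=r}^{s-1}\rho_{k}+5\bar{q}G(r,s). \label{eq:past}
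\end{equation}

Fix $a\leq r<s\leq b$. We cut $[r,s]$ into pieces at the times when the residual halves. Put $\ell:=\lceil\log_{2}(b-a)\rceil$ and $r_{0}:=r$. Suppose that $r_{i}<s$ has been defined. If $i<\ell$, let $r_{i+1}$ be the least $k\in(r_{i},s)$ with $\rho_{k}<\rho_{r_{i}}/2$, or $s$ if there is no such $k$. If $i=\ell$, let $r_{i+1}:=s$. There are at most $\ell+1\lesssim L$ pieces. Let $d_{i}$ be the diameter of $\{x^{k}\mid r_{i}\leq k\leq r_{i+1}\}$.

If $i<\ell$, then $\rho_{r_{i}}\leq2\rho_{k}$ for $r_{i}\leq k<r_{i+1}$, so (\ref{eq:past}) gives $d_{i}^{2}\leq52\bar{q}G(r_{i},r_{i+1})$. If the piece with $i=\ell$ is present, then $\rho_{r_{\ell}}\leq\rho_{r}/(b-a)$, and hence
\[
\rho_{r_{\ell}}\sum_{k=r_{\ell}}^{s-1}\rho_{k}\leq\max_{r\leq k<s}\rho_{k}^{2}\leq G(r,s).
\]
In this case (\ref{eq:past}) gives $d_{\ell}^{2}\leq36\bar{q}G(r,s)$. By superadditivity,
\begin{equation}
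\sum_{i}d_{i}^{2}\leq88\bar{q}G(r,s).
\end{equation}

Put $c:=1/(1408\bar{q})$ and suppose that $G(r,s)\leq c\varepsilon^{2}$. Then every $d_{i}$ is at most $\varepsilon/4$. A subinterval of $[r,s]$ is made up of whole pieces and at most two parts of pieces. If its displacement is at least $\varepsilon$, the diameters of its whole pieces add up to at least $\varepsilon/2$. The number of nonoverlapping subintervals of this kind is thus at most
\begin{equation}
\frac{2}{\varepsilon}\sum_{i}d_{i}\lesssim\frac{(LG(r,s))^{1/2}}{\varepsilon}\lesssim L^{1/2}. \label{eq:small}
\end{equation}
This proves (\ref{eq:count}) when $G(a,b)\leq c\varepsilon^{2}$.

Otherwise, put $a_{0}:=a$, and let $a_{i+1}$ be the least $s\in(a_{i},b]$ with $G(a_{i},s)>c\varepsilon^{2}$, for as long as one exists. We obtain $a_{1},\dots,a_{j}$ with $1\leq j\leq G(a,b)/(c\varepsilon^{2})$. At most $j$ of the given intervals contain one of the steps $[a_{i}-1,a_{i}]$, $1\leq i\leq j$. Each of the others lies in some $[a_{i},a_{i+1}-1]$ or in $[a_{j},b]$, where (\ref{eq:small}) applies. Hence $n\lesssim j+(j+1)L^{1/2}\lesssim L^{1/2}G(a,b)/\varepsilon^{2}$.
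\end{proof}

\begin{lemma}
\label{lem:block}Let $a<b$ and $z\in C$. Put $L:=\log(2+b-a)$, $\omega:=V_{p}(e;a,b)$, $\theta:=L^{\gamma}\omega$ and $R:=\max_{a\leq k\leq b}\Vert x^{k}-z\Vert$. Then
\begin{equation}
\Vert x^{b}-z\Vert^{2}-\Vert x^{a}-z\Vert^{2}+\frac{1}{2}\sum_{k=a}^{b-1}\sigma_{k}^{2}\lesssim\omega R+\theta^{2}+\theta^{\beta}R^{2-\beta}. \label{eq:block}
\end{equation}
\end{lemma}

\begin{proof}
Put $E:=\sum_{k=a}^{b-1}\sigma_{k}^{2}$, $b':=\max\{a,b-\nu+1\}$, $\Gamma:=\Gamma(a,b')$ and $G:=G(a,b')$. Since $p<2$ and $L\geq1$, we have $\sum_{k=a}^{b-1}\Vert e^{k}\Vert^{2}\leq\omega^{2}\leq\theta^{2}$. Thus (\ref{eq:window}) implies
\begin{equation}
G\lesssim\Gamma+E+\theta^{2}. \label{eq:G}
\end{equation}
We claim that
\begin{equation}
\Gamma\lesssim\theta\big(R^{1/p}G^{\gamma}+G^{1/2}\big). \label{eq:Gamma}
\end{equation}

To prove this, assume that $b'>a$, fix a partition $\mathcal{P}$ of $[a,b']$, and write $e(u,v):=\sum_{k=u}^{v-1}e^{k}$. For a refinement $\mathcal{Q}$ of $\mathcal{P}$ and an interval $[r,s]$ of $\mathcal{P}$, consider the sum of $\langle e(u,v),x^{u}-x^{r}\rangle$ over the intervals $[u,v]\subseteq[r,s]$ of $\mathcal{Q}$. It equals $A(r,s)$ for the finest refinement and zero for $\mathcal{Q}=\mathcal{P}$. We pass from the former to the latter by deleting one point at a time.

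Suppose that $n\geq1$ points outside $\mathcal{P}$ remain. Deleting such a point $v$, with neighbors $v^{-}<v<v^{+}$, affects only one of the sums and changes it by at most
\[
\Vert e(v,v^{+})\Vert\,\Vert x^{v}-x^{v^{-}}\Vert.
\]
The intervals $[v,v^{+}]$ are nonoverlapping, so at least $n/2$ of these points satisfy $\Vert e(v,v^{+})\Vert\leq\omega(2/n)^{1/p}$. Their intervals $[v^{-},v]$ are nonoverlapping too. Applying Lemma \ref{lem:count} to the smallest of their displacements, we find among them a point with
\[
\Vert x^{v}-x^{v^{-}}\Vert\lesssim\min\Big\{R,\ \frac{(LG)^{1/2}}{n}+\frac{L^{1/4}G^{1/2}}{n^{1/2}}\Big\}.
\]
This is the point we delete. For $n\leq L^{1/2}$ the second fraction does not exceed the first. Summing over $n$ and maximizing over $\mathcal{P}$, we obtain
\[
\Gamma\lesssim\omega\int_{0}^{\infty}y^{-1/p}\min\Big\{R,\frac{(LG)^{1/2}}{y}\Big\}dy+\omega L^{1/4}G^{1/2}\sum_{n>L^{1/2}}n^{-1/p-1/2}.
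\]
As $p>1$, the integral is a constant multiple of $R^{1/p}(LG)^{\gamma}$. As $p<2$, the last sum is $\lesssim L^{1/4-1/(2p)}$. This proves (\ref{eq:Gamma}).

Note that $\gamma+1/\beta=1$ and $\beta/p=2-\beta$. By the weighted arithmetic-geometric mean inequality, (\ref{eq:Gamma}) gives, for each $\kappa>0$,
\[
\Gamma\leq\kappa G+K_{\kappa}(\theta^{2}+\theta^{\beta}R^{2-\beta}),
\]
where $K_{\kappa}$ depends only on $\kappa,p,\bar{q},\Delta,\nu$. Inserting (\ref{eq:G}) and taking $\kappa$ small enough, we get
\begin{equation}
\Gamma-E/8\lesssim\theta^{2}+\theta^{\beta}R^{2-\beta}. \label{eq:absorb}
\end{equation}
Finally,
\begin{align*}
\sum_{k=a}^{b-1}\langle e^{k},x^{k}-z\rangle&=A(a,b')+\langle e(a,b'),x^{a}-z\rangle+\sum_{k=b'}^{b-1}\langle e^{k},x^{k}-z\rangle\\
&\leq\Gamma+\nu\omega R.
\end{align*}
We sum (\ref{eq:step}), where now $\rho(z)=0$, and use this bound and (\ref{eq:absorb}) to obtain (\ref{eq:block}).
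\end{proof}

\begin{lemma}
\label{lem:fejer}There is a constant $K_{\ast}=K_{\ast}(p,\bar{q},\Delta,\nu)$ with the following property. If $V_{p}(e;k,\infty)\leq\psi(k)$ for all $k$ and (\ref{eq:series}) holds, then for all $r\leq s$ and $z\in C$,
\begin{equation}
\Vert x^{s}-z\Vert^{2}+\frac{1}{2}\sum_{k=r}^{s-1}\sigma_{k}^{2}\leq\big(\Vert x^{r}-z\Vert+K_{\ast}\Theta_{r}\big)^{2}. \label{eq:fejer}
\end{equation}
\end{lemma}

\begin{proof}
Put $R:=\max_{r\leq k\leq s}\Vert x^{k}-z\Vert$ and cut $[r,s]$ at the points $n_{j}$. On the part lying in $[n_{j},n_{j+1}]$, Lemma \ref{lem:block} applies with $L\lesssim2^{j}$, $\omega\leq2^{-j\gamma}\theta_{j}$ and $\theta\lesssim\theta_{j}$. Over the indices with $n_{j+1}>r$ we have $\sum2^{-j\gamma}\theta_{j}\lesssim\Theta_{r}$ and $\sum\theta_{j}^{2}\leq\Theta_{r}^{2}$. Also $\Theta_{r}^{\beta}R^{2-\beta}\leq\Theta_{r}R+\Theta_{r}^{2}$, because $1<\beta<2$. Adding the inequalities (\ref{eq:block}) therefore gives
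\begin{equation}
\Vert x^{s}-z\Vert^{2}-\Vert x^{r}-z\Vert^{2}+\frac{1}{2}\sum_{k=r}^{s-1}\sigma_{k}^{2}\lesssim\Theta_{r}R+\Theta_{r}^{2}. \label{eq:added}
\end{equation}
The same bound holds with $s$ replaced by an index at which $R$ is attained. It follows that $R\lesssim\Vert x^{r}-z\Vert+\Theta_{r}$. Substituting this in (\ref{eq:added}) proves (\ref{eq:fejer}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For a given $r\geq0$, define $y^{r}:=x^{r}$ and $y^{k+1}:=T_{k}y^{k}+f^{k}$ for $k\geq r$. By nonexpansiveness,
\begin{equation}
\Vert x^{k}-y^{k}\Vert\leq\sum_{l\geq r}\Vert g^{l}\Vert\text{ for all }k\geq r. \label{eq:compare}
\end{equation}
Lemma \ref{lem:fejer} applies to $\{y^{k}\}$, and so
\begin{equation}
\Vert x^{s}-z\Vert\leq\Vert x^{r}-z\Vert+\tau_{r}\text{ for all }s\geq r\text{ and }z\in C. \label{eq:qf}
\end{equation}

Since $\tau_{r}\rightarrow0$, the limit of $\Vert x^{k}-z\Vert$ exists for each $z\in C$. By (\ref{eq:fejer}) and (\ref{eq:window}), $\rho(y^{k})\rightarrow0$. As $r$ is arbitrary and $\rho$ is $1$-Lipschitz, (\ref{eq:compare}) yields $\rho(x^{k})\rightarrow0$. The function $\rho$ is convex, so all weak cluster points of the bounded sequence $\{x^{k}\}$ lie in $C$. If $z$ and $z'$ are two of them, then $\langle x^{k},z-z'\rangle$ converges, which forces $z=z'$. This standard argument of Opial proves weak convergence.

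Now take $r=k_{1}$ and $z_{0}\in B(0,M_{0})\cap C$. By (\ref{eq:qf}), $\Vert x^{k_{1}}-z_{0}\Vert\leq M+M_{0}+\tau_{0}$. Lemma \ref{lem:fejer} then shows that
\[
y^{k}\in B(0,M_{0}+R_{0})\text{ for }k\geq k_{1},\qquad\sum_{k\geq k_{1}}\sigma_{k}(y^{k})^{2}\leq2R_{0}^{2}.
\]
Split the indices $k_{1},\dots,k_{0}-1$ into $N$ groups of $\nu$ consecutive indices. One group, beginning at $\ell$, say, contributes at most $2R_{0}^{2}/N$ to the last sum. By (\ref{eq:window}) and Assumption (iv), $\rho(y^{\ell})\leq\delta$. Assumption (iii) provides a $z\in C$ with $\Vert y^{\ell}-z\Vert\leq\varepsilon/4$. Applying Lemma \ref{lem:fejer} from the index $\ell$ on, together with (\ref{eq:compare}), we find that
\begin{equation}
\Vert x^{k}-z\Vert\leq\varepsilon/4+\tau_{k_{1}}\leq\varepsilon/2\text{ for all }k\geq k_{0}. \label{eq:trap}
\end{equation}

Under Condition \ref{cond:reg}, every $\varepsilon>0$ admits $\delta,k_{1}$ and $N$ satisfying (iii) and (iv). Hence (\ref{eq:trap}) shows that $\{x^{k}\}$ is a Cauchy sequence and that its limit $x^{\ast}$ lies in $C$. It also gives $\Vert x^{k}-x^{\ast}\Vert\leq\varepsilon$ for $k\geq k_{0}$.
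\end{proof}

For the unperturbed method, Lemma \ref{lem:count} supplies an additional conclusion.

\begin{corollary}
\label{cor:fluct}Let $f=g=0$ and $\psi=0$, and let Assumptions (ii) and (iii) of Theorem \ref{thm:main} hold, so that $R_{0}=M+M_{0}$. If there are $n$ nonoverlapping intervals with displacement greater than $\varepsilon$, then
\begin{equation}
n\lesssim(R_{0}/\varepsilon)^{2}\sqrt{\log(3+R_{0}/\delta)}.
\end{equation}
\end{corollary}

\begin{proof}
All iterates lie in a ball of radius $R_{0}$, so we may assume that $\varepsilon<2R_{0}$. Assumption (iv) holds with $k_{1}=0$ and $k_{0}\lesssim1+R_{0}^{2}/\delta^{2}$. By (\ref{eq:trap}), all but at most one of the intervals lie in $[0,k_{0}]$. By (\ref{eq:window}) and (\ref{eq:fejer}), $G(0,k_{0})=\sum_{k<k_{0}}\rho_{k}^{2}\lesssim R_{0}^{2}$. Now apply Lemma \ref{lem:count}.
\end{proof}

\section{Perturbation resilience of dynamic string-averaging: the exact criterion\label{sect:res}}

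In \cite{cz13} the perturbation is added before the operator is applied. We state resilience in that form.

\begin{definition}
A sequence $d=\{d^{k}\}_{k=0}^{\infty}\subset H$ is $(p,\psi)$\texttt{-bounded} if $V_{p}(d;k,\infty)\leq\psi(k)$ for all $k$. A DSAP method is $(p,\psi)$\texttt{-resilient} if, for every such $d$ and every $y^{0}\in H$, the sequence
\begin{equation}
y^{k+1}=T_{k}(y^{k}+d^{k}) \label{eq:inner}
\end{equation}
converges in norm to a point of $C$.
\end{definition}

\begin{theorem}
\label{thm:iff}Let $H$ be infinite-dimensional, let $1<p<2$, and let $\psi\geq0$ be nonincreasing. All DSAP methods in $H$ that satisfy Conditions \ref{cond:control} and \ref{cond:reg}, for any values of $m,\bar{q},\Delta,\nu$, are $(p,\psi)$-resilient if and only if (\ref{eq:series}) holds.

Moreover, if (\ref{eq:series}) fails, then there are a closed hyperplane $C_{1}$, a compact convex set $C_{2}$ meeting it, a $(p,\psi)$-bounded sequence $d$ and a point $y^{0}$ such that the sequence $y^{k+1}=P_{1}P_{2}(y^{k}+d^{k})$ does not converge weakly.
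\end{theorem}

\begin{proof}
If (\ref{eq:inner}) holds, then $x^{k}:=y^{k}+d^{k}$ satisfies (\ref{eq:alg}) with $e^{k}=d^{k+1}$. Under (\ref{eq:series}) we have $d^{k}\rightarrow0$, so sufficiency follows from Theorem \ref{thm:main}. Suppose now that (\ref{eq:series}) fails. In particular, $\psi$ is positive. We construct the example in five steps.

\medskip\noindent\textit{Step 1: the parameters.} Put
\[
\Psi_{j}:=\min\{\psi(n_{j+4}),2^{-j\gamma}\},\qquad c_{j}:=(2^{j\gamma}\Psi_{j})^{\beta}\in(0,1].
\]
The sequence $\Psi_{j}$ is nonincreasing and tends to zero, and $\sum_{j}c_{j}=\infty$ by (\ref{eq:equiv}). Group the indices $j$ according to the interval $(2^{-n-1},2^{-n}]$ that contains $\Psi_{j}$, and keep only the largest index $j^{\ast}$ of each nonempty group. Within a group, $c_{j}\leq2^{\beta}2^{-(j^{\ast}-j)\gamma\beta}c_{j^{\ast}}$, so the sum of the retained $c_{j}$ still diverges. Discard also the indices with $j<4$ or $c_{j}<2^{-j}$. The remaining set $J$ satisfies
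\begin{equation}
\sum_{j\in J}c_{j}=\infty,\qquad\sum_{i\in J,\ i\geq j}\Psi_{i}^{p}\lesssim\Psi_{j}^{p}. \label{eq:J}
\end{equation}
For $j\in J$ define
\[
\lambda_{j}:=(2^{j}/c_{j})^{1/2},\qquad\ell_{j}:=(2^{j}c_{j})^{1/2},\qquad\eta_{j}:=\Big(4+\sum_{i\in J,\ i\leq j}c_{i}\Big)^{-1/2},
\]
and $\kappa_{j}:=\eta_{j}^{2}/\lambda_{j}$. Then $2^{j/2}\leq\lambda_{j}\leq2^{j}$, $1\leq\ell_{j}\leq2^{j/2}$, and
\begin{equation}
\lambda_{j}\ell_{j}=2^{j},\qquad\ell_{j}\lambda_{j}^{-p}=\Psi_{j}^{p},\qquad\kappa_{j}\ell_{j}=\eta_{j}^{2}c_{j}\leq1/4. \label{eq:par}
\end{equation}
The numbers $\eta_{j}$ decrease to zero, while $\sum_{j\in J}\eta_{j}^{2}c_{j}=\infty$ by the Abel--Dini theorem.

Place real intervals $I_{j}=[a_{j},a_{j}+\ell_{j}]$, $j\in J$, from left to right, leaving a gap of length $3/\lambda_{j}$ after $I_{j}$. On their union $I$ define a function $\xi$ as follows. It starts at $0$, is affine on $I_{j}$ with slope $\iota_{j}\kappa_{j}$, where $\iota_{j}=\pm1$, and has equal values at the two ends of each gap. We use the sign $+1$ until an interval ends with $\xi\geq1/2$, then the sign $-1$ until an interval ends with $\xi\leq-1/2$, and so on. Thus $|\xi|\leq3/4$, and the sign changes infinitely often.

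Finally, for $s\in I_{j}$ put
\[
h(s):=\exp\big(-2^{j+1}-(\lambda_{j}+\kappa_{j})(s-a_{j})\big).
\]
By (\ref{eq:par}), $\exp(-3\cdot2^{j}-1)\leq h(s)\leq\exp(-2^{j+1})$. Consequently,
\begin{equation}
h(t)/h(s)\geq\exp(2^{j-1}-1)\geq3+\lambda_{j}\quad\text{if }t\in I_{i},\ s\in I_{j},\ i<j. \label{eq:heights}
\end{equation}

\medskip\noindent\textit{Step 2: the sets.} Write $H=\mathbb{R}\oplus H_{0}\oplus\mathbb{R}$ and identify $L^{2}(\mathbb{R})$ with a closed subspace of $H_{0}$. The smooth curve $u(s):=(2/\pi)^{1/4}\exp(-(\,\cdot-s)^{2})$ satisfies
\begin{equation}
\langle u(s),u(t)\rangle=\exp(-(t-s)^{2}/2),\qquad\langle u'(s),u(t)\rangle=(t-s)\langle u(s),u(t)\rangle, \label{eq:gauss}
\end{equation}
as well as $\Vert u\Vert=\Vert u'\Vert=1$ and $\Vert u''\Vert=\sqrt{3}$. For $s\in I_{j}$ put
\[
Y(s):=(\xi(s),\eta_{j}u(s),0),\qquad Z(s):=(\xi(s),\eta_{j}u(s),\eta_{j}h(s)).
\]
Let $C_{1}:=\mathbb{R}\oplus H_{0}\oplus\{0\}$, and let $C_{2}$ be the closed convex hull of $Z(I)$. Each $Z(I_{j})$ is compact, $\xi$ is bounded and $\eta_{j}\rightarrow0$, so $Z(I)$ is relatively compact. Hence $C_{2}$ is compact. Every cluster point of $\{Z(a_{j})\}$ lies in $C_{1}\cap C_{2}$. Thus $C\neq\emptyset$ and Condition \ref{cond:reg} holds.

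\medskip\noindent\textit{Step 3: the projections.} For $s\in I_{j}$ consider the affine function
\[
F_{s}(\alpha,y,\zeta):=h(s)\big[-\iota_{j}\eta_{j}(\alpha-\xi(s))-2\eta_{j}+\langle3u(s)-\lambda_{j}u'(s),y\rangle\big]-\zeta.
\]
It vanishes at $Z(s)$. We claim that $F_{s}(Z(t))\leq0$ for all $t\in I$. Let $t\in I_{i}$. Since $|\xi(t)-\xi(s)|\leq2$, the first two terms in the bracket have a nonpositive sum.

If $i>j$, then $t-s\geq3/\lambda_{j}$, and the inner product is nonpositive by (\ref{eq:gauss}). If $i<j$, then $F_{s}(Z(t))\leq\eta_{i}((3+\lambda_{j})h(s)-h(t))\leq0$ by (\ref{eq:heights}). If $i=j$, put $v:=t-s$, $Q:=\exp(-v^{2}/2)$ and $\Lambda:=\lambda_{j}+\kappa_{j}$. Then
\begin{align*}
\frac{F_{s}(Z(t))}{\eta_{j}h(s)}&=-\kappa_{j}v-2+(3-\lambda_{j}v)Q-\exp(-\Lambda v)\\
&=\big[(1-\Lambda v)Q-\exp(-\Lambda v)\big]-(2+\kappa_{j}v)(1-Q)\leq0,
\end{align*}
because $1-\Lambda v\leq\exp(-\Lambda v)$, $0<Q\leq1$ and $|\kappa_{j}v|\leq1/4$. The claim is proved.

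It follows that $\nabla F_{s}$ is an outer normal to $C_{2}$ at $Z(s)$. The point $X(s):=Z(s)+\eta_{j}h(s)\nabla F_{s}$ therefore satisfies
\begin{equation}
P_{1}P_{2}X(s)=P_{1}Z(s)=Y(s). \label{eq:TX}
\end{equation}
With $D(s):=\lambda_{j}h(s)^{2}$, a direct computation gives
\begin{equation}
X(s)=Y(s)-D(s)Y'(s)+\frac{3\eta_{j}}{\lambda_{j}}D(s)\,(0,u(s),0). \label{eq:X}
\end{equation}

\medskip\noindent\textit{Step 4: a divergent sequence.} On $I_{j}$ we have
\[
\exp(-7\cdot2^{j})\leq D(s)\leq D_{j}:=2^{j}\exp(-2^{j+2})<1.
\]
Start at the right end-point of $I_{j}$ and iterate $s\mapsto s-D(s)$ for as long as the result stays in $I_{j}$. The last point obtained is within $D_{j}$ of $a_{j}$. List the points from all the intervals, including the right end-points, as $s_{0}<s_{1}<\cdots$. Counting them shows that
\begin{equation}
s_{k}\in I_{j}\quad\text{implies}\quad k+1\leq j\big(1+2^{j/2}\exp(7\cdot2^{j})\big)\leq n_{j+4}. \label{eq:time}
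\end{equation}

Put $x^{k}:=X(s_{k})$ and $e^{k}:=X(s_{k+1})-Y(s_{k})$. By (\ref{eq:TX}), $x^{k+1}=P_{1}P_{2}x^{k}+e^{k}$. The first coordinate of $x^{k}$ is $\xi(s_{k})+o(1)$. Its upper limit is thus at least $1/2$, and its lower limit is at most $-1/2$.

\medskip\noindent\textit{Step 5: the size of the perturbations.} If $s_{k}$ and $s_{k+1}$ lie in the same $I_{j}$, put
\[
f^{k}:=\frac{3\eta_{j}}{\lambda_{j}}(s_{k+1}-s_{k})\,(0,u(s_{k+1}),0).
\]
Otherwise put $f^{k}:=0$. Let $g:=e-f$. In the first case $s_{k+1}-s_{k}=D(s_{k+1})$, so (\ref{eq:X}) and Taylor's formula give $\Vert g^{k}\Vert\leq(s_{k+1}-s_{k})^{2}$. These terms add up to at most $\ell_{j}D_{j}$ on $I_{j}$. At the passage from $I_{i}$ to the next interval $I_{j}$ we have $\Vert g^{k}\Vert\lesssim D_{j}+(\eta_{i}-\eta_{j})+1/\lambda_{i}$. Therefore $\sum_{k}\Vert g^{k}\Vert<\infty$.

For a set $S$ of indices and an integer $n$, let $\mu_{n}(S)$ be the sum of $\Vert f^{l}\Vert$ over all $l\in S$ with $s_{l+1}\in[n,n+1)$. For finite $S$, (\ref{eq:gauss}) gives
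\[
\Big\Vert\sum_{l\in S}f^{l}\Big\Vert^{2}\lesssim\sum_{n,n'}\mu_{n}(S)\mu_{n'}(S)\exp(-|n-n'|)\lesssim\sum_{n}\mu_{n}(S)^{2}.
\]
Since $p<2$, it follows that $\Vert\sum_{l\in S}f^{l}\Vert^{p}\lesssim\sum_{n}\mu_{n}(S)^{p}$. Since $p>1$, each set function $\mu_{n}(\cdot)^{p}$ is superadditive on disjoint sets. Hence
\[
V_{p}(f;k,\infty)^{p}\lesssim\sum_{n}\mu_{n}(\{k,k+1,\dots\})^{p}.
\]
Each interval $[n,n+1)$ meets at most two of the $I_{i}$. Each $I_{i}$ meets at most $3\ell_{i}$ such intervals and contributes at most $3/\lambda_{i}$ to each $\mu_{n}$. If $s_{k}\in I_{j}$, we conclude from (\ref{eq:par}), (\ref{eq:J}) and (\ref{eq:time}) that
\begin{equation}
V_{p}(f;k,\infty)^{p}\lesssim\sum_{i\in J,\ i\geq j}\ell_{i}\lambda_{i}^{-p}\lesssim\Psi_{j}^{p}\leq\psi(k+1)^{p}. \label{eq:varf}
\end{equation}

It remains to remove $g$. Choose $k_{\ast}$ with $\sum_{k\geq k_{\ast}}\Vert g^{k}\Vert<1/4$. Put $d^{0}:=0$, $d^{k+1}:=e^{k}$ for $k<k_{\ast}$, and $d^{k+1}:=f^{k}$ for $k\geq k_{\ast}$. Let $y^{0}:=x^{0}$ and $y^{k+1}:=P_{1}P_{2}(y^{k}+d^{k})$. By nonexpansiveness, $\Vert y^{k}+d^{k}-x^{k}\Vert<1/4$ for all $k$. As $d^{k}\rightarrow0$, the first coordinate of $y^{k}$ does not converge.

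By (\ref{eq:varf}) and the positivity of $\psi$, there is a $K>0$ with $V_{p}(d;k,\infty)\leq K\psi(k)$ for all $k$. Multiplying the sets, the iterates and the perturbations by $1/K$ completes the proof.
\end{proof}

A single interval of this construction shows that the dependence on $\delta$ in Corollary \ref{cor:fluct} is optimal.

\begin{proposition}
Let $H$ be infinite-dimensional, $M=2$, $M_{0}=1$ and $\varepsilon=1/2$. For each $n\geq1$ there are two sets and an unperturbed sequence $x^{k+1}=P_{1}P_{2}x^{k}$ such that the hypotheses of Corollary \ref{cor:fluct} hold with $\log(1/\delta)\lesssim n^{2}$, and there are $n$ nonoverlapping intervals with displacement greater than $\varepsilon$.
\end{proposition}

\begin{proof}
Use the one interval $I=[0,n]$ with $\lambda=100n$, $\eta=1$, $\xi=0$, $\iota=\kappa=0$ and $h(s)=\lambda^{-2}\exp(-\lambda s)$. Let $C_{2}$ be the closed convex hull of $Z(I)\cup\{0\}$. Since $F_{s}(0)<0$, Step 3 remains valid. Step 4 yields finitely many points $s_{k}$, with spacing at most $\lambda^{-3}$. By the estimates in Step 5, the norms of the corresponding perturbations add up to at most $3n/\lambda+n\lambda^{-3}<0.04$.

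The unperturbed sequence starting at $X(s_{0})$ therefore stays within $0.05$ of $Y(s_{k})$. Since $\Vert u(s+1)-u(s)\Vert>0.88$, the points $s_{k}$ nearest to $0,1,\dots,n$ give $n$ displacements greater than $1/2$.

Every point $(0,y,\zeta)$ of $C_{2}$ satisfies $\Vert y\Vert\leq\zeta/h(n)$, and the last coordinate of $P_{2}x$ is at most $2\rho(x)$. Hence $C=\{0\}$ and $\Vert x\Vert\leq5\rho(x)/h(n)$ for all $x\in H$. We may thus take $\delta=h(n)/40$.
\end{proof}

The next corollary gives a hypothesis that is easy to check. It holds in every Hilbert space.

\begin{corollary}
\label{cor:cancel}Let Condition \ref{cond:reg} hold. Suppose that $K>0$, $0\leq\mu<1$, $\alpha>\max\{\mu,1/2\}$ and
\begin{equation}
\Big\Vert\sum_{k=r}^{s-1}d^{k}\Big\Vert\leq K(s-r)^{\mu}r^{-\alpha}\text{ whenever }1\leq r<s\leq2r. \label{eq:cancel}
\end{equation}
Then every sequence satisfying (\ref{eq:inner}) converges in norm to a point of $C$.
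\end{corollary}

\begin{proof}
Choose $p$ with $\max\{\mu,1/2\}<1/p<\min\{\alpha,1\}$. Since $\mu p<1$, (\ref{eq:cancel}) gives $V_{p}(d;2^{j},2^{j+1})\leq K2^{j(1/p-\alpha)}$. By Minkowski's inequality, $V_{p}$ is subadditive over adjacent intervals. Hence $\psi(k):=V_{p}(d;k,\infty)=O(k^{1/p-\alpha})$ satisfies (\ref{eq:series}), and Theorem \ref{thm:main} applies to $y^{k}+d^{k}$.
\end{proof}

For example, let $1/2<\alpha\leq1$ and let $v^{k}$ be unit vectors. The perturbations $d^{k}=(k+1)^{-\alpha}v^{k}$ are not summable in norm. If the partial sums of the $v^{k}$ are bounded, then summation by parts gives (\ref{eq:cancel}) with $\mu=0$.

For arbitrary fixed unit vectors $v^{k}$, take $d^{k}=\pm(k+1)^{-\alpha}v^{k}$ with independent symmetric signs. By \cite[Theorem 3.5]{pinelis}, the norm of a finite sum $\sum d^{k}$ exceeds $t(\sum\Vert d^{k}\Vert^{2})^{1/2}$ with probability at most $2\exp(-t^{2}/2)$. Take $t=r^{\alpha-\alpha'}$ with $1/2<\alpha'<\alpha$. The Borel--Cantelli lemma then gives (\ref{eq:cancel}) almost surely, with $\mu=1/2$, exponent $\alpha'$ and a random $K$. On this one event, convergence holds for all starting points and for all controls and sets satisfying Conditions \ref{cond:control} and \ref{cond:reg}, even if they are chosen with knowledge of all the signs.

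We end with a remark on superiorization \cite{bdhk07,cz13}, in which the perturbations are chosen during the run in order to reduce an objective function. Theorem \ref{thm:main} concerns only the perturbations actually used, so they may depend on the iterates in any way. Its hypothesis can also be enforced during the run. Fix a $\psi$ satisfying (\ref{eq:series}), accept a proposed $d^{s}$ if $V_{p}(d;k,s+1)\leq\psi(k)$ for all $k\leq s$, and put $d^{s}=0$ otherwise. This preserves convergence to a feasible point while permitting steering steps of infinite total length. Theorem \ref{thm:iff} identifies all the bounds $\psi$ that are safe for every problem when $1<p<2$. It does not characterize individual perturbation sequences, and we have not determined the corresponding criterion for $p\geq2$.

\end{document}
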